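# Mode Locking of Block Floating Point Scales and Optimal Gain Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Floating Point (BFP) rounds the scale of each block up to a power of two, while Scaled BFP (SBFP) keeps it exact. The accuracy of BFP therefore depends on where the amplitude of the data lies between two powers of two. We ask whether this dependence averages out over a long chain of quantized matrix products, and show that it does not. In a wide random linear or ReLU network with BFP activations, the growth rate of the signal is a devil's staircase in the gain of the layers: every rational number of bits per layer is attained on an interval of gains. For blocks of size $n$ and $p$-bit mantissas, the share of these locked gains passes from zero to one at $\ln n=2^{p(1+o(1))}$. At finite width, the locking persists for exponentially many layers. Finally, we compute the error of BFP relative to SBFP, averaged over the layers, in the limit of large blocks. It equals $2.16$ for a typical gain, $1.85$ for the standard initialization, and $1$ for an explicit optimal gain. All results hold for exact rounding, without a noise model.

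## I. Introduction

Neural networks increasingly store weights and activations as blocks of short numbers with a common scale [2]. A power-of-two scale is the cheapest choice in hardware, but it can be almost twice as large as necessary, which multiplies the error variance by up to four.

Soloveychik, Lyubomirsky, Wang and Bhoja [1] studied this loss for one inner product of Gaussian blocks. They observed that the BFP error jumps whenever the typical scale crosses a power of two. They introduced the ratio of the BFP and SBFP error variances, called REBAC, and chose the block size to minimize it. That choice presumes a known amplitude. Later analyses either treat the amplitude as a parameter [3] or take the fractional part of its logarithm to be uniform, by assumption or by dithering [4]. The uniformity assumption is Benford's law, long used in roundoff analysis [5].

In a network without normalization, however, the amplitude at one layer is produced by the previous layer, rounding error included. The amplitude determines the error, and the error moves the amplitude. We ask where this feedback leads.

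We use the variance recursion for wide random networks [6], which has been studied for fixed quantization grids in [7], [8]. Wolinski and Arbel [9] constructed log-periodic activations for which this recursion has infinitely many stable fixed points. In deterministic systems, floating point rounding is known to sustain limit cycles [10] and to make the mantissas of nonnegative linear recurrences eventually periodic [11]. We have not found an earlier treatment of the feedback through a shared exponent.

We obtain three groups of results.

1. The BFP growth rate has a plateau at every rational value, and the amplitudes never obey Benford's law. We also locate the block size at which the plateaus come to cover most gains.
2. On a plateau, a network of width $N$ keeps its amplitude within a factor of two of a geometric sequence for $e^{cN}$ layers. With SBFP this fails beyond order $N$ layers, whatever the gain.
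3. We find the large-block limit of the layer-averaged REBAC in closed form. At the optimal gain, the network moves by itself to the amplitude at which BFP is as accurate as SBFP.

The proofs view the recursion as a circle map and build on the work of Arnold [12] and Herman [13], [14]. Two steps need new arguments. The classical proof that every rational has a plateau applies to entire functions. Ours is not entire, and we use its singularities instead. Also, as $n$ grows the map passes from nearly rigid to nearly discontinuous, like the maps of Keener [15], so the estimates must be uniform in $n$.

Sections II and III define the formats and the model. Section IV treats infinite width and Section V finite width. Section VI selects the gain, and Section VII gives numerical values. The proofs are collected in the Appendix.

## II. Block Quantization

Let $n\ge1$ be the block size and $p$ the precision, and put $\alpha=2^{p-1}-1$. Throughout we assume
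$$p\ge4,\qquad \ln n\le\alpha^2/4. \tag{1}$$
Already for $p=4$ this allows all $n\le 2\cdot10^5$.

Write $[x]_s$ for the multiple of $s$ nearest to $x$, with ties rounded away from zero. For a nonzero block $X\in\mathbb R^n$ let $Y=\max_i|X_i|$. Both formats of [1] have the form
$$Q(X)=([X_1]_S,\dots,[X_n]_S),\qquad Q(0)=0 .$$

### A. SBFP Quantization

Here $S=Y/\alpha$. Consequently $Q(cX)=cQ(X)$ for every $c>0$.

### B. BFP Quantization

Here $S=2^{\lceil\log_2(Y/\alpha)\rceil}$, with an unrestricted exponent. The same identity now holds only for powers of two. Unless SBFP is named, $Q$ denotes BFP.

## III. Statistical Model

Let the activation $\psi$ be the identity, with $\theta=1$, or ReLU, with $\theta=1/2$. Let the width $N$ be a multiple of $n$, and let $Q$ act block by block. A network with *gain* $g>0$ computes
$$X^{(j+1)}=\frac{g}{\sqrt{\theta N}}\,W^{(j)}Q\big(\psi(X^{(j)})\big),\qquad X^{(0)}\sim\mathcal N(0,\sigma_0^2I_N). \tag{2}$$

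The length-$n$ row blocks of the weight matrices are independent of each other and of the input. They are copies of a fixed centered sub-Gaussian vector with identity covariance. This covers Gaussian weights, and also Gaussian weights quantized in either format and normalized. The standard initialization is $g=1$.

For $Z\sim\mathcal N(0,I_n)$ define
$$R(\sigma)=\frac{\mathbb E\|Q(\psi(\sigma Z))\|^2}{\theta n\sigma^2}.$$
As $N\to\infty$, the entries of $X^{(j)}$ become normal with standard deviation $\sigma_j$, where
$$\sigma_{j+1}=g\,\sigma_j\sqrt{R(\sigma_j)}. \tag{3}$$
The proof of Proposition 3 justifies this limit. In the variables $x=\log_2\sigma$ and $\omega=\log_2g$, the recursion iterates
$$f_\omega(x)=x+\omega+\eta(x),\qquad \eta(x)=\tfrac12\log_2R(2^x).$$
The function $\eta$ has period one. We call $x \bmod 1$ the *phase*. The *growth rate*, in bits per layer, is
$$\Lambda(\omega)=\lim_{j\to\infty}j^{-1}\log_2\sigma_j .$$

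## IV. Asymptotic Growth Rates

For SBFP, $R$ is constant. Hence $\Lambda$ is a straight line of slope one, and the phases are equidistributed for all but countably many gains. BFP differs in both respects.

**Proposition 1 (Devil's Staircase).** *For every $n,p$ satisfying (1), the following hold.*

1. *The limit $\Lambda(\omega)$ exists and does not depend on $\sigma_0$. It is continuous and nondecreasing, and $\Lambda(\omega+1)=\Lambda(\omega)+1$.*
2. *For every rational $a/q$, the plateau $\{\omega:\Lambda(\omega)=a/q\}$ is an interval of positive length. On it, $2^{-aj}\sigma_{qj}$ converges to a positive limit. The union of the plateaus is dense.*
3. *The phases are not equidistributed for any gain or any $\sigma_0$.*

*Proof.* See the Appendix.

Call a gain *locked* if its growth rate is rational. Let $M(n,p)$ be the Lebesgue measure of the locked $\omega\in[0,1)$.

**Proposition 2 (Share of Locked Gains).** *Fix $\xi\in(0,1)$.*

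1. *As $p\to\infty$, $M(n,p)\to0$ uniformly over $\ln n\le\alpha^{1-\xi}$.*
2. *There are absolute constants $C,n_0$ such that, under (1) and for $n\ge n_0$,*
$$1-M(n,p)\le C\,\frac{\alpha^2(\ln\ln n)^3}{(\ln n)^2}.$$
*In particular, as $p\to\infty$, $M(n,p)\to1$ uniformly over $\alpha^{1+\xi}\le\ln n\le\alpha^2/4$.*

*Proof.* See the Appendix.

The location of the threshold has a simple explanation. Put
$$\kappa=\frac{\ln n}{6\alpha^2},$$
which is asymptotically the relative error variance of SBFP. The jump found in [1] changes $\eta$ by order $\kappa$, over a range of phases of order $1/\ln n$. Its slope is thus of order $(\ln n/\alpha)^2$. Most gains lock once this slope is large, although the error itself may still tend to zero.

The threshold coincides with the edge of the regime $\ln n\ll2^p$ assumed in [1]. We do not determine $M$ inside the transition window.

## V. Finite-Width Bounds

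In the network (2), put $\hat\sigma_0=\sigma_0$ and
$$\hat\sigma_{j+1}=g\|Q(\psi(X^{(j)}))\|/\sqrt{\theta N}.$$
This is the conditional standard deviation of the entries of $X^{(j+1)}$.

**Proposition 3 (Lifetime of the Locking).** *Fix $n$, $p$ and the law of the weights.*

1. *For BFP and every $\varepsilon>0$ there is $c>0$ with the following property. For all large $N$ and all $J$, with probability at least $1-Je^{-cN}$,*
$$j\Lambda(\omega-\varepsilon)-1<\log_2\frac{\hat\sigma_j}{\sigma_0}<j\Lambda(\omega+\varepsilon)+1\qquad\text{for all }j\le J.$$
2. *For SBFP with Gaussian weights, all large $N$, every gain and every $b\in\mathbb R$,*
$$\mathbb P\big[\,|\log_2\hat\sigma_J-b|\le1\,\big]\le C\sqrt{N/J}.$$

*Proof.* See the Appendix.

In the interior of a plateau, the two rates in part 1 coincide for small $\varepsilon$. In particular, on the plateau $\Lambda=0$ the BFP activations neither vanish nor explode for exponentially many layers. This statement concerns the amplitude only, since every layer still adds rounding noise.

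## VI. Block Format Performance

### A. Relative Accuracy over Many Layers

Quantizing an activation block perturbs its inner product with a weight block. The variance of this error, relative to the variance of the product, is
$$\mathcal E(\sigma)=\frac{\mathbb E\|Q(\psi(\sigma Z))-\psi(\sigma Z)\|^2}{\theta n\sigma^2}.$$
For SBFP it does not depend on $\sigma$. The ratio $\rho(\sigma)=\mathcal E_{\rm BFP}(\sigma)/\mathcal E_{\rm SBFP}$ is the REBAC measure of [1], applied to the activation operand. We average it along the BFP recursion (3):
$$\bar\rho=\lim_{J\to\infty}\frac1J\sum_{j<J}\rho(\sigma_j).$$
This limit always exists, as noted in the proof of Proposition 1.

### B. Optimal Gain

**Proposition 4 (Layer-Averaged REBAC).** *Let $n\to\infty$ and $\kappa\to0$. The following hold uniformly in $\sigma_0$.*

1. *The plateau $\Lambda=0$ is the interval*
$$1+(1+o(1))\kappa\le g^{-2}\le1+(4+o(1))\kappa .$$
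2. *If $g^{-2}=1+\gamma\kappa$ with $\gamma\in\mathbb R$ fixed, then*
$$\bar\rho\to\begin{cases}\gamma,&1\le\gamma\le4,\\[2mm] \gamma+\dfrac{\gamma\ln4}{\ln\frac{4-\gamma}{4-4\gamma}},&\text{otherwise},\end{cases} \tag{4}$$
*with the limiting value $\frac43\ln4$ at $\gamma=0$.*
3. *If $\log_2g$ is a fixed irrational number, then $\bar\rho\to3/\ln4$.*

*Proof.* See the Appendix.

Part 3 is the value predicted by Benford's law. Part 2 shows that this prediction fails by a constant factor near $g=1$, which is where a deep network without normalization must operate.

Expression (4) has its unique minimum, equal to one, at $\gamma=1$. The asymptotically optimal gain is therefore
$$g_*=\Big(1+\frac{\ln n}{6\alpha^2}\Big)^{-1/2}.$$
It removes the average penalty of power-of-two scales without any knowledge of the input amplitude. The phase moves by $O(\kappa)$ per layer, so the benefit generally takes at least order $1/\kappa$ layers to appear.

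## VII. Numerical Examples

The following values are evaluations of our formulas, not simulations. Expression (4) gives:

| $\gamma$ | $-\infty$ | $0$ | $0.5$ | $0.9$ | $1$ | $4$ | $5$ | $+\infty$ |
|---|---|---|---|---|---|---|---|---|
| limit of $\bar\rho$ | 2.16 | 1.85 | 1.74 | 1.51 | 1 | 4 | 2.5 | 2.16 |

For the format recommended in [1], $p=4$ and $n=64$, with linear layers, the series in Lemma 1 gives $R(1)\approx1.024$ and $R(3/2)\approx1.032$. Every gain between $0.985$ and $0.988$ thus has growth rate exactly zero. With SBFP, the amplitudes for these two gains would differ by a factor of about 21 after a thousand layers.

## VIII. Conclusions

The jumps in the BFP error of a single inner product become a feedback mechanism when products are composed. This feedback locks the growth rate at rational values and stabilizes the amplitude at finite width. It also makes the gain a design parameter for accuracy: for large blocks, a change of order $\kappa$ in the gain moves the average error between one and four times that of SBFP. Trained weights, residual connections and normalization layers lie outside our model.

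## IX. Appendix

Constants $c,C>0$ are absolute unless stated otherwise. Let $\phi$ be the standard normal density and $T(u)=2\int_u^\infty\phi$. We use the standard bounds
$$\frac{2\phi(u)}{u+1}\le T(u)\le e^{-u^2/2},\qquad u\ge0. \tag{5}$$
Write $\partial=s\,d/ds$ and $u=\alpha s$. For $k\in\mathbb Z$ put $s_k=2^k/\sigma$ and $u_k=\alpha s_k$. With $d_s(z)=[z]_{2s}^2-[z]_s^2$, define
$$m(s)=\mathbb E\,[Z_1]_s^2,\qquad A(s)=m(2s)-m(s),\qquad B(s)=\mathbb E\big[d_s(Z_1);|Z_1|>u\big],$$
$$D=A-B,\qquad P(s)=(1-\theta T(u))^{n-1},\qquad h=(1-P)A+PB=A-PD .$$

### A. The Variance Map

**Lemma 1.**

(a) *$R(\sigma)=1+\sum_kh(s_k)=-\sum_kP(s_k)D(s_k)$.*

(b) *$A$ and $B$ are holomorphic for $|\arg s|<\pi/4$. For $|\arg s|\le\pi/16$,*
$$|A|+|\partial A|\le C|s|^2,\qquad|B|+|\partial B|\le C|s|^2e^{-|u|^2/5}.$$

(c) *For $s>0$, both $m(s)-1$ and $\mathbb E([Z_1]_s-Z_1)^2$ equal $s^2/12+O(s^4)$. Moreover, $A\ge-4$ everywhere, $A\ge0$ for $s\le1$, and $\partial m\ge s^2/7$ for $s^2\le2$.*

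*Proof.* (a) Divide the block by $\sigma$. Its scale $S$ exceeds $s_k$ exactly when $Y>u_k$, so
$$[z]_S^2-z^2=\sum_kd_{s_k}(z)\mathbf 1\{Y>u_k\}.$$
Since $|d_s(z)|\le4s|z|$, we may take expectations term by term. The first entry is nonzero with probability $\theta$, and its modulus then has the law of $|Z_1|$. The other entries are all at most $u_k$ in modulus with probability $P(s_k)$. This proves the first formula. The second follows from $\sum_kA(s_k)=m(\infty)-m(0)=-1$.

(b) For each odd $\nu\ge1$, the function $d_1$ equals $-(2\nu-1)$ on $(\nu-\frac12,\nu)$ and $2\nu+1$ on $(\nu,\nu+\frac12)$. It vanishes almost everywhere else on $\mathbb R_+$. Put
$$I_\nu=\int_0^{1/2}\big[(2\nu+1)\phi(s(\nu+y))-(2\nu-1)\phi(s(\nu-y))\big]dy .$$
Summing over odd $\nu$, we get
$$A=2s^3\sum_{\nu\ge1}I_\nu,\qquad B=2s^3\Big[(2\alpha+1)\int_\alpha^{\alpha+1/2}\phi(sy)\,dy+\sum_{\nu>\alpha}I_\nu\Big]. \tag{6}$$
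These series are holomorphic for $|\arg s|<\pi/4$. For $|\arg s|\le\pi/8$, bound the difference of the two values of $\phi$ by the integral of its derivative. This gives
$$|I_\nu|\le C\int_{\nu-1/2}^{\nu+1/2}(1+|s|^2y^2)e^{-|s|^2y^2/3}dy .$$
Hence $|A|\le C|s|^2$ and $|B|\le C|s|^2e^{-|u|^2/4}$. Cauchy's estimate on discs of radius $|s|/10$ bounds the derivatives. In particular, the series in (a) converge locally uniformly near $\mathbb R_+$ and can be differentiated termwise.

(c) The Fourier series of the rounding error and of its square give Sheppard's classical formulas
$$m(s)=1+\frac{s^2}{12}+\sum_{\nu\ge1}(-1)^\nu\Big(4+\frac{s^2}{\pi^2\nu^2}\Big)e^{-2\pi^2\nu^2/s^2},$$
$$\mathbb E([Z_1]_s-Z_1)^2=\frac{s^2}{12}+\sum_{\nu\ge1}(-1)^\nu\frac{s^2}{\pi^2\nu^2}e^{-2\pi^2\nu^2/s^2}.$$
The two expansions follow. The series alternate with decreasing terms, so for $s\le1$,
$$A\ge s^2/4-5e^{-\pi^2/(2s^2)}\ge0 .$$
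The inequality $|[z]_s|\le2|z|$ gives $m\le4$, hence $A\ge-4$. Finally,
$$\Big|\frac{\partial m}{s^2}-\frac16\Big|\le\sum_{\nu\ge1}\Big(\frac2{\pi^2\nu^2}+\frac4{s^2}+\frac{16\pi^2\nu^2}{s^4}\Big)e^{-2\pi^2\nu^2/s^2}.$$
The right side increases on $s^2\le2$ and is below $0.003$ at $s^2=2$. ∎

**Lemma 2.** *Under (1), $f_\omega'>0$ and $\sum_k\partial P(s_k)D(s_k)\ge-18/\alpha^2$.*

*Proof.* Let $K$ be the exponent that the last $n-1$ entries alone would receive, with $K=-\infty$ if they all vanish. Let $V_k(\sigma)$ be the second moment of the quantized first entry given $K=k$, divided by $\theta$. Then $V_k/\sigma^2$ is the first series of Lemma 1(a) with $P(s_i)$ replaced by $\mathbf 1\{i\ge k\}$. Since $\mathbb P[K\le i]=P(s_i)$, termwise differentiation gives
$$\frac{(\sigma^2R)'}{\sigma}=\Sigma_1+\Sigma_2,\qquad\Sigma_1=\frac{\mathbb E\,V_K'(\sigma)}\sigma,\qquad\Sigma_2=\sum_k\partial P(s_k)D(s_k).$$

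*The first term.* Given $K=k$, the normalized modulus of the first entry is quantized by a step function $G$. This function is nondecreasing: at a point $u_i$ where the scale doubles, it jumps from $\alpha s_i$ to $(\alpha+1)s_i$, because $\alpha$ is odd. Write $V_k$ as a sum of jumps times Gaussian tails and differentiate. We obtain
$$\frac{V_k'}\sigma=\int_0^\infty2y\phi(y)\,d(G^2)(y)\ge0.215\,\big(G(2)^2-G(0.3)^2\big).$$
If $0.6<s_k\le2$, then $G(0.3)=0$ and $G(2)\ge4/3$. If $s_k\le0.6$, then $G(0.3)\le0.6$ and $G(2)\ge1.7$. In both cases the bracket is at least $16/9$. Also $\mathbb P[s_K>2]\le nT(\alpha)<10^{-5}$. Hence $\Sigma_1>0.38$.

*The second term.* For real $s$, monotonicity of $\phi$ gives $I_\nu\le2\int_\nu^{\nu+1/2}\phi(sy)dy$. So (6) yields
$$B\le s^2(2u\phi(u)+2T(u)).$$
Next,
$$\partial P=(n-1)\theta(1-\theta T(u))^{n-2}\,2u\phi(u)\le\frac{2u\phi(u)}{T(u)},$$
because $(n-1)\theta T(1-\theta T)^{n-2}$ is a binomial probability. Together with (5), these bounds give
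$$\partial P\cdot B\le2\alpha^{-2}(u^5+u^4+2u^3)\phi(u).$$
By unimodality in $\ln u$,
$$\sum_ku_k^b\phi(u_k)\le\max_uu^b\phi(u)+\frac1{\ln2}\int_0^\infty u^{b-1}\phi(u)\,du .$$
For $b=5,4,3$ the right side is below $4$, $2.1$ and $1.2$ respectively. Thus $\sum_k\partial P\cdot B\le17/\alpha^2$. By Lemma 1(c) and (1),
$$\sum_k\partial P\cdot A\ge-4\sum_{u_k>\alpha}2nu_k\phi(u_k)\ge-16n\alpha\phi(\alpha)\ge-\alpha^{-2}.$$
Therefore $\Sigma_2\ge-18/\alpha^2>-0.37$, and $\Sigma_1+\Sigma_2>0$. ∎

### B. Plateaus at All Rationals

Put $w=\sigma^{-2}$, $V(w)=\sigma^2R(\sigma)$ and $\mathbb H=\{\operatorname{Re}w>0\}$.

**Lemma 3.** *$V$ extends holomorphically to $\mathbb H$. For every disc $\Delta$ centered on the imaginary axis, $\operatorname{Re}V$ takes negative values in $\Delta\cap\mathbb H$.*

*Proof.* Here constants may depend on $n$, $p$ and $\Delta$. Let $c_\nu$ be the jump of $-d_1\mathbf 1_{[0,\alpha]}$ at $\nu/2$. In particular $c_{2\alpha-1}=2\alpha-1$. By Lemma 1(a),
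$$V(w)=\sum_{k\in\mathbb Z}4^kP(2^k\sqrt w)\sum_{\nu=1}^{2\alpha}c_\nu T(2^{k-1}\nu\sqrt w).$$
In the sector $|\arg s|\le\pi/4$, the entire function $T$ is bounded and satisfies $T(s)=2\phi(s)s^{-1}(1+O(|s|^{-2}))$ at infinity. This proves holomorphy.

Choose a smooth function $\chi\ge0$, not identically zero, supported on a short interval that avoids $0$. Choose it so that $w=\varepsilon+iy\in\Delta$ for all $y$ in the support and all small $\varepsilon>0$.

For these $w$, the terms with $k\le0$ sum to $O(1)$. For $k\ge1$ we have $P=1+O(2^{-k})$. Replacing $P$ by $1$ and $T$ by its leading term therefore changes the $k$-th summand by $O(e^{-4^k\varepsilon/8})$. Hence
$$V(w)=\frac4{\sqrt{2\pi w}}\sum_{\ell\ge1}a_\ell e^{-\ell^2w/8}+O\Big(\ln\frac1\varepsilon\Big),\qquad a_\ell=\sum_{\substack{2^k\nu=\ell\\k\ge1,\ \nu\le2\alpha}}\frac{2^kc_\nu}\nu=O(\ell).$$

For a large integer $K$, take $\ell_0=2^K(2\alpha-1)$, $\lambda=\ell_0^2/8$ and $\varepsilon=1/\lambda$. The number $2\alpha-1$ is odd and its double exceeds $2\alpha$. So $\ell_0$ has a single representation, and $a_{\ell_0}=2^K$. Put
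$$\hat V(\mu)=\int\chi(y)V(\varepsilon+iy)e^{i\mu y}dy .$$
The Fourier transform of $\chi(y)(\varepsilon+iy)^{-1/2}$ is $O((1+|\mu|)^{-3})$, uniformly in $\varepsilon$. Its value at zero has a nonzero limit as $\varepsilon\to0$. Since $|\ell^2-\ell_0^2|\ge\ell$ for $\ell\ne\ell_0$, we get
$$|\hat V(\lambda)|\ge c2^K-O(K),\qquad\hat V(-\lambda)=O(K),\qquad\hat V(0)=O(K).$$
If $\operatorname{Re}V\ge0$ on $\Delta\cap\mathbb H$, then
$$\tfrac12\big|\hat V(\lambda)+\overline{\hat V(-\lambda)}\big|=\Big|\int\chi\operatorname{Re}V\,e^{i\lambda y}dy\Big|\le\operatorname{Re}\hat V(0).$$
This is false for large $K$. ∎

**Lemma 4.** *There are no $\omega\in\mathbb R$, $q\ge1$ and $a\in\mathbb Z$ with $f_\omega^q(x)\equiv x+a$.*

*Proof.* In the variable $w$, the recursion is $F(w)=1/(g^2V(w))$. This map is meromorphic on $\mathbb H$ and satisfies $F(4w)=4F(w)$. Suppose that $F^q(w)=4^{-a}w$ on $\mathbb R_+$.

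Let $\Omega$ be the open set of $w\in\mathbb H$ whose first $q$ iterates lie in $\mathbb H$. Let $U$ be its component containing $\mathbb R_+$. By the identity theorem, $F^q(w)=4^{-a}w$ on $U$. It follows that $F^{q+1}(w)=4^{-a}F(w)\in\mathbb H$, so $F(U)\subset\Omega$. By connectedness, $F(U)\subset U$.

Since $\operatorname{Re}V>0$ on $U$, Lemma 3 shows that $U$ contains no half-disc centered on the imaginary axis. In particular, $U$ has boundary points in $\mathbb H$.

Such a point $z$ lies outside $\Omega$. So there is a least $j(z)\le q$ with $F^{j(z)}(z)\notin\mathbb H$. By continuity, this iterate belongs to $i\mathbb R\cup\{\infty\}$. Choose $z$ with $j=j(z)$ maximal. Near $z$ the first $j-1$ iterates remain in $\mathbb H$. By maximality, $F^j$ therefore sends all nearby boundary points of $U$ outside $\mathbb H$.

The map $F^j$ is meromorphic near $z$, and it is nonconstant because it is injective on $U$. In local coordinates it is a power map from a small neighborhood $O$ of $z$ onto a disc $\Delta$ of the Riemann sphere centered at $F^j(z)$. Each component of $O\cap F^{-j}(\mathbb H)$ is mapped onto $\Delta\cap\mathbb H$ and avoids the boundary of $U$.

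One of these components meets $U$, and hence lies in $U$. Thus $\Delta\cap\mathbb H\subset F^j(U)\subset U$. This set contains a half-disc centered on the imaginary axis, a contradiction. ∎

*Proof of Proposition 1.* By Lemma 2, $f_\omega$ is the lift of an increasing circle homeomorphism, and $\Lambda$ is its rotation number. We use the following classical facts about such lifts [16, Ch. 11].

- The rotation number exists and is independent of $x$. It is continuous and monotone in $f$, and $|f^j(x)-x-j\Lambda|<1$.
- It equals $a/q$ exactly when $f^q(x)=x+a$ has a solution. In that case $f^{qj}(x)-aj$ converges for every $x$.
- If it is irrational, the circle map is uniquely ergodic, and adding any nonzero constant to $f$ changes the rotation number.

These facts give part 1 and the convergence and density statements of part 2. They also show that the average of any continuous function along an orbit converges, so $\bar\rho$ exists.

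The maximum and the minimum over $x$ of $f_\omega^q(x)-x-a$ are continuous increasing bijections of $\omega\in\mathbb R$. The plateau is the interval between their zeros. If the zeros coincided, we would have $f_\omega^q\equiv x+a$, which Lemma 4 excludes.

Finally, an equidistributed orbit would make Lebesgue measure invariant. Then $\eta$ would be constant and $f_{-\eta}$ would be the identity, again contradicting Lemma 4. ∎

### C. The Share of Locked Gains

The next lemma is a version of Arnold's theorem [12]. It uses the standard Newton scheme described in [17] and a Lipschitz argument in the manner of [14]. We measure the errors in $L^1$, which is what yields the exponent in Proposition 2.

**Lemma 5.** *Fix $\xi>0$. Consider a sequence of families $x+\omega+\eta(x)$ of lifts of circle homeomorphisms, with $\eta$ holomorphic near a strip $|\operatorname{Im}z|\le r\le1$. Put*
$$\eta^*(x)=\sup_{|z-x|\le r}|\eta'(z)|,\qquad\|\eta\|_*=\int_0^1\eta^*(x)\,dx .$$
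*If $\|\eta\|_*=o(r^{1+\xi})$, the measure of the locked $\omega\in[0,1)$ tends to zero.*

*Proof.* Put $\beta=\xi/2$. Let $\mathcal D_K$ be the set of irrational $\tau\in[0,1)$ with
$$\sum_{k\ne0}\frac{|k|^{-1-\beta}}{|e^{2\pi ik\tau}-1|}\le K .$$
For $1/(1+\beta)<b<1$, the $b$-th power of this sum is integrable in $\tau$, by subadditivity. Hence $|\mathcal D_K|\to1$ as $K\to\infty$. Fix $K$ and $\tau\in\mathcal D_K$. Constants may now depend on $K$ and $\xi$.

For a periodic holomorphic function $E$, let $|E|_y$ be its supremum on $|\operatorname{Im}z|\le y$. Let $\|E\|_y$ be the supremum of its $L^1$ norms over a period on the horizontal lines of that strip. If $E$ has mean zero, Fourier series show that $v(z+\tau)-v(z)=E(z)$ has a periodic solution with
$$|v|_{y-\delta}\le C\delta^{-\beta}\|E'\|_y,\qquad|v|_{y-\delta}\le C\delta^{-1-\beta}\|E\|_y. \tag{7}$$
We look for $\omega$ and $H$, with $H(z)-z$ periodic, for which the error $E(z)=f_\omega(H(z))-H(z+\tau)$ vanishes.

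*First step.* Let $\bar\eta$ be the mean of $\eta$. Take $\omega_0=\tau-\bar\eta$ and $H_0=z+v$, where $v(z+\tau)-v(z)=\eta-\bar\eta$. By (7),
$$|v|_{r/2}\le Cr^{-\beta}\|\eta\|_*=o(r),$$
so $|v'|_{r/4}=o(1)$. The error is $E_0=\eta(z+v)-\eta(z)$, and therefore
$$\|E_0\|_{r/4}\le Cr^{-\beta}\|\eta\|_*^2 .$$

*Iteration.* Put $r_j=r(1+2^{-j})/8$, $\delta_j=(r_j-r_{j+1})/2$ and $e_j=\delta_j^{-2-2\beta}\|E_j\|_{r_j}$. Then
$$e_0\le Cr^{-2-3\beta}\|\eta\|_*^2=o(1).$$
Suppose that $|H_j-z|_{r_j}\le r/8$ and $|H_j'-1|_{r_j}\le1/2$. Choose the real $\lambda$ for which the right side of
$$v(z+\tau)-v(z)=\frac{E_j(z)+\lambda}{H_j'(z+\tau)}$$
has mean zero. Then $|\lambda|\le3\|E_j\|_{r_j}$, and (7) gives $|v|_{r_j-\delta_j}\le Ce_j\delta_j^{1+\beta}$.

Set $\Delta=H_j'v$, $H_{j+1}=H_j+\Delta$ and $\omega_{j+1}=\omega_j+\lambda$. Using $f'(H_j)H_j'=E_j'+H_j'(\cdot+\tau)$, we find
$$E_{j+1}=E_j'v+\big[\eta(H_j+\Delta)-\eta(H_j)-\eta'(H_j)\Delta\big].$$
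For small $e_j$ and $|\operatorname{Im}z|\le r_{j+1}$, the arguments of $\eta$ lie within $r/2$ of $\operatorname{Re}z$. By Cauchy's estimate, the bracket is at most $\eta^*(\operatorname{Re}z)|\Delta|^2/r$ in modulus. Also $\|E_j'\|_{r_j-\delta_j}\le\|E_j\|_{r_j}/\delta_j$. Consequently
$$e_{j+1}\le Ce_j^2,\qquad|\Delta|_{r_{j+1}}\le Ce_j\delta_j,\qquad|\Delta'|_{r_{j+1}}\le Ce_j .$$
Thus $\sum_je_j=o(1)$ and the induction continues. In the limit we obtain $\omega(\tau)$ and a real $H$ with
$$f_{\omega(\tau)}(H(x))=H(x+\tau),\qquad H'=1+o(1),$$
uniformly in $x$ and in $\tau\in\mathcal D_K$.

*Measure.* Conjugating $f_{\omega(\tau)+t}$ by $H$ gives the map $H^{-1}(H(x+\tau)+t)$. Hence
$$|\Lambda(\omega(\tau)+t)-\tau|\le(1+o(1))|t|\qquad\text{for all }t .$$
So $\Lambda$ maps $\{\omega(\tau):\tau\in\mathcal D_K\}$ onto $\mathcal D_K$ with Lipschitz constant $1+o(1)$. The former set therefore has outer measure at least $(1-o(1))|\mathcal D_K|$. It consists of unlocked parameters in $\Lambda^{-1}([0,1))$, an interval of length one, and the locked set has period one. Let $K\to\infty$. ∎

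*Proof of Proposition 2, part 1.* Put $\bar L=1+\ln n$ and $r=c/\bar L$, with $c$ small. Consider $u=te^\zeta$ with $t>0$ and $|\zeta|\le r$.

If $t^2\le16\bar L$, then by (5),
$$|T(u)-T(t)|\le Crt\phi(t)\le T(t)/2 .$$
Hence $|P|\le1$ and $|\partial P|\le Ct\,\Pi'(t)$, where $\Pi(t)=(1-\theta T(t)/2)^{n-1}$ is nondecreasing and at most one.

If $t^2\ge16\bar L$, then $|T(u)|+|u\phi(u)|\le Ce^{-t^2/4}$ and $n\le e^{t^2/16}$. Hence $|1-P|+|\partial P|\le Ce^{-t^2/8}$.

Lemma 1(b) now gives
$$|h|\le\frac{Ct^2}{\alpha^2},\qquad|\partial h|\le\frac{Ct^2}{\alpha^2}\big(1+t\Pi'(t)\big)\qquad(t^2\le16\bar L),$$
$$|h|+|\partial h|\le\frac{Ct^2}{\alpha^2}e^{-t^2/8}\qquad(t^2\ge16\bar L).$$
Summing over $t=\alpha2^{k-x}$ shows that $|R(2^z)-1|\le C\bar L/\alpha^2=o(1)$ on the strip, so $\eta$ is holomorphic there. Summing over $k$ and integrating over $x\in[0,1]$ amounts to integrating against $dt/(t\ln2)$. Thus $\|\eta\|_*\le C\bar L/\alpha^2$. This is $o(r^{1+\xi})$, because $(1-\xi)(2+\xi)<2$. Lemma 5 applies. ∎

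*Proof of Proposition 2, part 2.* Put $L=\ln n$. Here $o(\cdot)$ refers to $n\to\infty$, uniformly under (1). Let $\mathcal Z$ be the arc of phases for which some $k$ satisfies $|u_k^2-2L|\le8\ln L$. Its length is of order $(\ln L)/L$. We first show that
$$f_\omega'\le1-c\kappa\ \text{ outside }\mathcal Z,\qquad f_\omega'\ge1-C\kappa\ \text{ everywhere}. \tag{8}$$

Outside $\mathcal Z$, let $k_0$ be the last index with $u_k^2<2L$. For $k\le k_0$, (5) gives $(n-2)\theta T(u_k)\ge L^3$, so $P+\partial P=o(1)$. For $k>k_0$ we have $u_k^2\ge2L+8\ln L$ and
$$1-P+\partial P\le n(1+u_k)e^{-u_k^2/2}.$$
Lemma 1(b) and telescoping give
$$\sum_k\partial h(s_k)=\sum_{k\le k_0}\partial A(s_k)+o(\kappa)=\partial m(2s_{k_0})+o(\kappa).$$
Since $12\kappa\le(2s_{k_0})^2\le48\kappa\le2$, this is at least $\kappa$ by Lemma 1(c). Now $\eta'=-\sum_k\partial h(s_k)/(2R)$ and $R\le4$, which proves the first bound in (8).

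At any phase, $\partial h=(1-P)\partial A+P\partial B-\partial P\cdot D$. The first two terms sum to $O(\kappa)$, because $1-P\le\min(1,ne^{-u^2/2})$. Lemma 2 then gives $\sum_k\partial h\le C\kappa$. If $\kappa$ is below a small constant, then $R=1+O(\kappa)\ge1/2$, and the second bound follows. Otherwise it follows from $f_\omega'>0$.

Choose $J\le C\kappa^{-1}\ln L$ with $(1-c\kappa)^J<|\mathcal Z|$. Suppose the first $J$ preimages of $\mathcal Z$ all avoided $\mathcal Z$. By (8), the last of them would have length greater than one, which is impossible. So $f_\omega^j(\mathcal Z)$ meets $\mathcal Z$ for some $1\le j\le J$.

If it covers $\mathcal Z$, the intermediate value theorem gives a periodic point, and $\omega$ is locked. Hence for every unlocked $\omega$, one of the two endpoints $b$ of $\mathcal Z$ satisfies $f_\omega^j(b)\in\mathcal Z \pmod 1$ for some $1\le j\le J$.

As $\omega$ runs over $[0,1]$, the point $f_\omega^j(b)$ advances by exactly $j$. By (8) and Lemma 2, its speed is
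$$\sum_{i=0}^{j-1}(f_\omega^i)'\big(f_\omega^{j-i}(b)\big)\ge c\min(j,1/\kappa).$$
It therefore lies in $\mathcal Z$ for a set of $\omega$ of measure at most $C|\mathcal Z|(1+j\kappa)$. Summing over both endpoints and all $j\le J$ gives
$$1-M\le C|\mathcal Z|\kappa^{-1}(\ln L)^2\le C\alpha^2(\ln L)^3/L^2 .\qquad∎$$

### D. Finite Width

*Proof of Proposition 3.* Constants may depend on $n$, $p$, $\varepsilon$ and the law of the weights.

*Part 1.* For $j\ge1$, condition on the earlier layers and suppose that $\hat\sigma_j>0$. The entries of $X^{(j)}/\hat\sigma_j$ are then independent copies of $\sum_b\langle W_b,a_b\rangle$. Here the $W_b$ are weight blocks, and the $a_b$ are the preceding quantized activation blocks, normalized so that $\sum_b\|a_b\|^2=1$. These entries are uniformly sub-Gaussian.

Call layer $j$ *spread* if $\hat\sigma_j>0$ and $\max_b\|a_b\|^2\le\delta$. Layer $0$ is exactly Gaussian and also counts as spread. By Lyapunov's central limit theorem, the normalized entries of a spread layer tend in law to $\mathcal N(0,1)$ as $\delta\to0$, uniformly in the $a_b$.

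Let $\Xi_b$ be the squared norm of block $b$ of $Q(\psi(X^{(j)}))/\hat\sigma_j$. The function $\|Q(\psi(\cdot))\|^2$ is continuous almost everywhere and bounded by $4\|\cdot\|^2$. Rescaling by a power of two reduces $\hat\sigma_j$ to $[1,2]$. Compactness and uniform integrability then give
$$\mathbb E\,\Xi_b-\theta nR(\hat\sigma_j)\to0\qquad\text{as }\delta\to0,$$
uniformly over spread layers. Also $\min R>0$.

The $\Xi_b$ are independent and uniformly sub-exponential. By Bernstein's inequality [18], their average deviates from its mean by any fixed amount with probability exponentially small in $N$. The same bound holds for the event that some $\Xi_b$ exceeds a fixed positive multiple of $N$.

Fix a sufficiently small $\delta$. With conditional probability at least $1-e^{-cN}$, a spread layer is followed by a spread layer and
$$|\log_2\hat\sigma_{j+1}-f_\omega(\log_2\hat\sigma_j)|\le\varepsilon .$$
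While this holds, monotonicity keeps $\log_2\hat\sigma_j$ between the orbits of $f_{\omega-\varepsilon}$ and $f_{\omega+\varepsilon}$ started at $\log_2\sigma_0$. A union bound and the inequality $|f^j(x)-x-j\Lambda|<1$ finish part 1.

*Part 2.* By homogeneity, the increments of $\log_2\hat\sigma_j$ are independent copies of
$$\omega+\tfrac12\log_2\frac{\|Q(\psi(Z))\|^2}{\theta N},\qquad Z\sim\mathcal N(0,I_N).$$
An increment equal to $-\infty$ can be replaced by $\omega$, which only increases the probability to be bounded. By the central limit theorem, an increment centered and multiplied by $\sqrt N$ has a nondegenerate normal limit. So for large $N$ it puts mass at most $1-c$ on every interval of length $\lambda=N^{-1/2}$.

Under this condition, the Kolmogorov–Rogozin inequality [19] bounds the mass that a sum of $J$ independent copies puts on any interval of length two by $C/(\lambda\sqrt{cJ})$. ∎

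### E. The Averaged Accuracy

Let $t(\sigma)$ be the fractional part of $-\log_2(\sigma\sqrt{2\ln n}/\alpha)$.

**Lemma 6.** *Let $n\to\infty$ and $\kappa\to0$. Uniformly in $\sigma$,*
$$R(\sigma)=1+\kappa(\rho(\sigma)+o(1)),\qquad1-o(1)\le\rho(\sigma)\le4+o(1).$$
*For each $\varepsilon>0$, also $\rho(\sigma)=4^{t(\sigma)}+o(1)$ uniformly over $t(\sigma)\in[\varepsilon,1-\varepsilon]$.*

*Proof.* Divide the block by $\sigma$. Let $Y'$ be the largest modulus among the last $n-1$ entries, and $S'$ the scale that they alone would receive. In either format, $Y'/\alpha\le S'\le2Y'/\alpha$. By (5), $Y'/\sqrt{2\ln n}\to1$ in $L^4$.

The block has scale $S'$ unless its first entry is the strict maximum in modulus. By exchangeability, that event contributes $O(\mathbb EY^2/(n\alpha^2))$ to the squared error of the first entry, with either scale. Since $S'$ is independent of the first entry, Lemma 1(c) gives, in both formats,
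$$\mathcal E=\mathbb ES'^2/12+O(\kappa^2+\kappa/n).$$
In particular $\mathcal E_{\rm SBFP}=\kappa(1+o(1))$, and the two bounds on $\rho$ follow. For BFP, Lemma 1 gives
$$R=\mathbb E\,m(S')+\sum_kP(s_k)B(s_k)=1+\mathbb ES'^2/12+O(\kappa^2+\alpha^{-2}).$$
This proves the first formula, since $\alpha^{-2}=o(\kappa)$. Finally, if $t(\sigma)\in[\varepsilon,1-\varepsilon]$, then $S'=2^{t(\sigma)}\sqrt{2\ln n}/\alpha$ with probability tending to one. The $L^4$ bound gives the last claim. ∎

*Proof of Proposition 4.*

*Part 1.* The rate vanishes exactly when $g^2R(\sigma)=1$ for some $\sigma$, that is, when $\min R\le g^{-2}\le\max R$. Lemma 6 gives both endpoints.

*Part 2.* Let $t_j=-\log_2(\sigma_j\sqrt{2\ln n}/\alpha)$. By (3) and Lemma 6,
$$t_{j+1}-t_j=-\frac\kappa{\ln4}\big(\rho(\sigma_j)-\gamma+o(1)\big). \tag{9}$$
Averaging over $j$ gives
$$\bar\rho=\gamma+\frac{\Lambda\ln4}\kappa+o(1). \tag{10}$$

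Suppose first that $\gamma\notin[1,4]$. The steps (9) then have one sign and are all of order $\kappa$, with constants depending on $\gamma$. So the fractional part $\{t_j\}$ lies outside $[\varepsilon,1-\varepsilon]$ for only a fraction $O(\varepsilon+\kappa)$ of the indices.

Define $\Gamma(t)=\int_0^t(4^{\{y\}}-\gamma)^{-1}dy$. At the exceptional indices, $\Gamma(t_{j+1})-\Gamma(t_j)=O(\kappa)$. At the others, Lemma 6 gives
$$\Gamma(t_{j+1})-\Gamma(t_j)=-\frac\kappa{\ln4}(1+o(1)).$$
Average over $j$, using $\Gamma(t)=\Gamma(1)t+O(1)$ and $t_j/j\to-\Lambda$. Since $\varepsilon$ is arbitrary,
$$\frac{\Lambda\ln4}\kappa\to\frac1{\Gamma(1)}=\frac{\gamma\ln4}{\ln\frac{4-\gamma}{4-4\gamma}}.$$

This expression tends to zero as $\gamma\uparrow1$ and as $\gamma\downarrow4$. Since $\Lambda$ is monotone in $\gamma$, we get $\Lambda/\kappa\to0$ for every $\gamma\in[1,4]$. Now (10) yields (4).

For $\gamma\notin[1,4]$, the value $\gamma+1/\Gamma(1)$ is the average of $4^y$ over $[0,1]$ with weight $|4^y-\gamma|^{-1}$. It therefore exceeds one, so $\gamma=1$ is the only minimizer of (4).

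*Part 3.* The limiting empirical measure of $t_j\bmod1$ is invariant under a map within $O(\kappa)$ of the rotation by $-\omega$. As $\kappa\to0$, every weak limit of these measures is invariant under that irrational rotation, and so is Lebesgue measure. Lemma 6 gives
$$\bar\rho\to\int_0^14^t\,dt=\frac3{\ln4}.\qquad∎$$
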